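\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\CS}{\mathfrak{C}_{\mathcal{S}}}
\newcommand{\lexp}{l_{\mathrm{exp}}}
\newcommand{\lemp}{l_{\mathrm{emp}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\title{Optimal Model-Aware Generalization Bounds for Inverse Problems\\
without Covering the Signal Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network that solves an inverse problem receives only measurements. Yet the
Jacobian-based generalization bound of Amjad, Lyu and Rodrigues pays for
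covering the whole signal space, including directions that the forward operator
never observes. Later robustness and transport bounds share this cost.

We remove it. Under the same hypotheses, we bound the generalization error by
the value of a semidefinite program built from the training measurements, the
forward operator, a Jacobian norm of the network and its largest loss. The
dimension and the covering numbers of the signal space do not appear. The bound
is optimal up to universal constants, for every distribution of measurements,
once the null space of the operator has dimension at least $5\log m+20$, where
$m$ is the sample size. For signals in a ball, we also determine the worst-case
error, up to universal constants, from the singular values of the operator. With
$q\ge3$ orthonormal measurements of a $p$-dimensional signal this error is of
order $m^{-1/q}$ for every $p>q$, whereas the earlier bound remains of constant
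order until $m$ exceeds $2^p$.
\end{abstract}

\section{Introduction}

Tasks such as compressed sensing, tomography and accelerated Magnetic Resonance
Imaging ask for a signal $x\in\cX\subset\R^p$ given the measurements
\begin{equation}\label{eq:model}
y=Ax+n\in\cY\subset\R^q,\qquad \|n\|\le\eta,
\end{equation}
where the forward operator $A$ is known. A common approach is to fit a neural
network $f$ to $m$ pairs $(x_i,y_i)$. Such pairs are expensive, so it matters
how quickly the training error becomes a reliable estimate of the test error.

Amjad, Lyu and Rodrigues \cite[Theorem 3]{ALR} gave an answer that takes $A$
into account. For each $\delta>0$, with probability at least $1-\zeta$, the
generalization error under the $\ell_2$ loss satisfies
\begin{equation}\label{eq:old}
GE(f)\le(1+\Lambda_{f\circ a})\delta+2\eta\Lambda_f
+M\sqrt{\frac{2\mathcal N_\cX(\delta/2)\log2+2\log(1/\zeta)}{m}} .
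\end{equation}
Here $\Lambda_f$ and $\Lambda_{f\circ a}$ bound the spectral norms of the
network Jacobian $J$ and of $JA$, the number $M$ bounds the loss, and
$\mathcal N_\cX(\delta/2)$ is the covering number of $\cX$ at radius $\delta/2$.

The bound \eqref{eq:old} improves on the trivial estimate $GE(f)\le M$ only if
$\delta<M$. The signals must then be covered at a resolution finer than the
reconstruction error, even in the null space of $A$. Moreover, the term
$2\eta\Lambda_f$ does not decrease with $m$. We remove both limitations. Our
contributions are the following.
\begin{itemize}
\item We prove a bound in which the signals enter only through $M$
(Theorem~\ref{thm:main}). It rests on a dimension-free contraction inequality
for the $\ell_2$ loss (Theorem~\ref{thm:contraction}). For $q\ge3$, one
consequence is
\[
GE(f)\le C(\Lambda_{f\circ a}\delta+2\eta\Lambda_f)\Big(\frac Km\Big)^{1/q}
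+CM\sqrt{\frac{K+\log(1/\zeta)}m},
\]
where $C$ is universal and $K\le\min\{m,\mathcal N_\cX(\delta/2)\}$ is a
covering number of the training measurements.
\item We prove a lower bound that matches Theorem~\ref{thm:main} up to universal
constants for every measurement distribution, provided that
$\dim\ker A\ge5\log m+20$ (Theorem~\ref{thm:lower}).
\item For signals in a ball, we give a two-sided formula for the worst-case
error in terms of the singular values of $A$. It needs no assumption on the null
space (Theorem~\ref{thm:spectrum}).
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setup} fixes
the setting. Section~\ref{sec:analysis} states the results.
Section~\ref{sec:reg} discusses regularization and computation,
Section~\ref{sec:examples} works through examples, and
Section~\ref{sec:conclusion} concludes. The proofs are in the appendix.

\textbf{Notation}: $\|\cdot\|$ is the Euclidean norm of a vector or the spectral
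norm of a matrix. The Frobenius and nuclear norms are $\|V\|_F$ and
$\|V\|_*=\tr\big((V^TV)^{1/2}\big)$, and $V^\dagger$ is the pseudo-inverse. The
$\varepsilon_i$ are independent uniform signs. Logarithms are natural, and
$\zeta\in(0,1)$.

\section{Related Work}\label{sec:related}

\textbf{Robustness bounds}: Inequality \eqref{eq:old} comes from the algorithmic
robustness framework of Xu and Mannor \cite{XM}, which Sokoli\'c et al.\
\cite{SGSR} connected to network Jacobians. Kawaguchi et al.\ \cite{KDLH}
replaced the number of cells in the partition by the number of occupied cells,
up to a logarithmic factor. Than et al.\ \cite{TPV} localized the robustness
term. These results still partition the joint space of inputs and targets.

\textbf{Lipschitz classes and optimal transport}: For real-valued Lipschitz
functions, multiscale arguments improve on a single partition
\cite{Dudley,LB,WB}. Hou et al.\ \cite{HKKKR} combine transport on the joint
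space with local Lipschitz constants. Zaichyk et al.\ \cite{ZBKM} treat
vector-valued Lipschitz maps under the same loss as ours, and the exponent of
their rate involves the sum of the input and output dimensions. Park and Muandet
\cite{PM} allow Hilbert-valued outputs under entropy conditions on the range. We
need no condition on the output space. Recent minimax results for Lipschitz
operators \cite{AMP,Liu} concern the estimation of a Lipschitz target, which is
a different question from the gap between training and test error.

\textbf{Other related work}: Maurer's vector contraction inequality
\cite{Maurer} applies to every Lipschitz loss, but it gives order $\sqrt{p/m}$
even for constant networks. General Lipschitz losses are known to behave badly
in high output dimension \cite{Maurer,MS}. The closest precedent for our upper
bound is the work of Woodruff and Yasuda \cite{WY}. They construct coresets for
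linear regression whose size does not depend on the number of responses, and
they handle Euclidean losses by embedding $\ell_2$ into $\ell_1$ and related
spaces. We use the same embedding. We combine it with the variational
description of the nuclear norm, familiar from multi-task learning \cite{AEP},
to treat the whole Lipschitz class without logarithmic losses. Our lower bound
uses the Johnson--Lindenstrauss argument \cite{JL} and Kirszbraun's theorem
\cite{Kirszbraun}, with the unobserved parts of the training signals serving as
the random projection.

\section{Setup}\label{sec:setup}

We keep the setting of \cite{ALR}. The sets $\cX$ and $\cY$ are compact, and
$\cD$ consists of the pairs $s=(x,y)\in\cX\times\cY$ with $\|y-Ax\|\le\eta$. The
training set $\cS=\{s_i=(x_i,y_i)\}_{i\le m}$ is drawn i.i.d.\ from a
distribution $\mu$ on $\cD$. The noise may depend on the signal.

A network is a continuously differentiable map $f:\R^q\to\R^p$ with Jacobian
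$J$. Our upper bounds hold for all such maps. Our lower bounds hold already for
$\tanh$ networks with one hidden layer of unrestricted width. Put
\[
l(f,s)=\|f(y)-x\|,\qquad \lexp(f)=\E_{s\sim\mu}\,l(f,s),\qquad
\lemp(f)=\frac1m\sum_il(f,s_i),
\]
and $GE(f)=|\lexp(f)-\lemp(f)|$. The relevant properties of the network are
\[
\Lambda_f=\sup_{y\in\conv\cY}\|J(y)\|,\qquad
\Lambda_{f\circ a}=\sup_{y\in\conv\cY}\|J(y)A\|,\qquad
M_f=\max_{s\in\operatorname{supp}\mu}l(f,s).
\]

Fix a parameter $\lambda>0$ before the data are drawn. If $\eta=0$, we also
allow $\lambda=0$ and read $\eta/\lambda$ as $0$. Define
\[
B_\lambda=[\,A,\ \lambda I_q\,],\qquad
\rho_\lambda(y,y')=\|B_\lambda^\dagger(y-y')\|,\qquad
\Gamma_f=\sup_{y\in\conv\cY}\|J(y)B_\lambda\|.
\]
For $\lambda>0$ we have
$\rho_\lambda(y,y')=\|(AA^T+\lambda^2I)^{-1/2}(y-y')\|$, the metric associated
with Tikhonov regularization.

\section{Analysis: Generalization Error Bounds}\label{sec:analysis}

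The following quantity takes the place of the covering number of $\cX$.

\begin{defn}\label{def:C}
Let $\Gamma\ge0$ and $M>0$. A matrix $V=[v_1,\dots,v_m]$, with any number of
rows, is \emph{$(\Gamma,M)$-admissible} if
\[
\|v_i\|\le M,\qquad \|v_i-v_j\|\le\Gamma\rho_\lambda(y_i,y_j)
\qquad\text{for all }i,j.
\]
The \emph{measurement complexity} of $\cS$ is
\[
\CS(\Gamma,M)=\frac1m\max\big\{\|V\|_*:\ V\text{ is $(\Gamma,M)$-admissible}\big\}.
\]
\end{defn}

The constraints are linear in the Gram matrix $G=V^TV$. The Gram matrices of
admissible $V$ therefore form a compact convex set $\mathcal G(\Gamma,M)$, and
the maximum is attained. By scaling, by taking equal columns, and by the
inequality $\|V\|_*\le\sum_i\|v_i\|$, we get
\begin{equation}\label{eq:basic}
\CS(c\Gamma,cM)=c\,\CS(\Gamma,M)\quad(c>0),\qquad
\frac M{\sqrt m}\le\CS(\Gamma,M)\le M .
\end{equation}

Our first, elementary, result shows that $\Gamma_f$ combines the two Jacobian
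norms of \cite{ALR} into one Lipschitz constant.

\begin{thm}\label{thm:lip}
For every network $f$ and all $(x,y),(x',y')\in\cD$,
\[
\|f(y)-f(y')\|\le\Gamma_f\,\rho_\lambda(y,y'),\qquad
\rho_\lambda(y,y')^2\le\|x-x'\|^2+(2\eta/\lambda)^2 .
\]
Moreover,
$\max\{\Lambda_{f\circ a},\lambda\Lambda_f\}\le\Gamma_f
\le(\Lambda_{f\circ a}^2+\lambda^2\Lambda_f^2)^{1/2}$.
\end{thm}

The next result replaces the robustness step of \cite{ALR}. It is the point at
which the signal dimension disappears.

\begin{thm}[Dimension-free contraction]\label{thm:contraction}
Let $\mathcal G$ be a nonempty compact convex set of positive semidefinite
$m\times m$ matrices, and let $Z=[z_1,\dots,z_m]\in\R^{p\times m}$. Then
\[
\E_\varepsilon\sup_{V,\alpha}\ \sum_{i=1}^m\varepsilon_i\|v_i+\alpha z_i\|
\le\sqrt{\frac\pi2}\Big(\max_{G\in\mathcal G}\tr(G^{1/2})+\|Z\|_F\Big),
\]
where the supremum is over $V\in\R^{p\times m}$ with $V^TV\in\mathcal G$ and
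over $\alpha\in[0,1]$.
\end{thm}

This leads to our main theorem. It holds for all networks at once, so $\Gamma$
and $M$ may be chosen after training.

\begin{thm}[GE Bound]\label{thm:main}
With probability at least $1-\zeta$, for every network $f$, every
$\Gamma\ge\Gamma_f$ and every positive $M\ge M_f$,
\begin{equation}\label{eq:main}
GE(f)\le8\,\CS(\Gamma,M)+M\,\frac{7+\sqrt{8\log(6/\zeta)}}{\sqrt m}.
\end{equation}
For fixed $\Gamma$ and $M$, we also have
$\E\sup\{GE(f):\Gamma_f\le\Gamma,\ M_f\le M\}\le31\,\E\,\CS(\Gamma,M)$.
\end{thm}

To compare this with \eqref{eq:old}, let $N_\cS(t)\le m$ be the least number of
groups of $\rho_\lambda$-diameter at most $t$ into which $y_1,\dots,y_m$ can be
divided.

\begin{cor}\label{cor:cover}
Fix $\delta>0$, and put $\lambda=2\eta/\delta$, $K=N_\cS(\sqrt2\delta)$ and
$\bar q=\max\{q,3\}$. Then $K\le\min\{m,\mathcal N_\cX(\delta/2)\}$. There is a
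universal constant $C$ such that, with probability at least $1-\zeta$, every
network satisfies
\[
GE(f)\le C(\Lambda_{f\circ a}\delta+2\eta\Lambda_f)\Big(\frac Km\Big)^{1/\bar q}
+CM_f\sqrt{\frac{K+\log(1/\zeta)}m}.
\]
\end{cor}

Up to the constant $C$, every term of \eqref{eq:old} is improved. (1) The
additive term $\delta$, which accounts for the variation of the signal within a
cell, is absent. (2) Both Jacobian terms acquire a factor that is at most $1$
and tends to zero as $m$ grows. (3) Only the observed measurements are covered,
so variation in $\ker A$ does not affect $K$.

We now show that $\CS$ is the correct quantity.

\begin{thm}[Matching lower bound]\label{thm:lower}
Let $\mathcal U\subset\R^p$ be a subspace of dimension $r\ge5\log m+20$ on which
$\|Au\|\le\sigma_0\|u\|$. Let $\mu_0$ be any distribution on $\cD$. Let
$\Gamma,M>0$ be such that some network $f_0$ has $\Gamma_{f_0}\le\Gamma$ and,
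under $\mu_0$, has $M_{f_0}\le M$. Then there is a compactly supported
distribution $\mu$, with the same law of $y$ as $\mu_0$ and obeying
\eqref{eq:model} with noise level $\eta+2\sigma_0M$, under which
\[
\Delta=\sup\big\{\lexp(f)-\lemp(f):\ \Gamma_f\le3\Gamma,\ M_f\le3M\big\}
\]
satisfies
\[
\tfrac1{400}\,\E\,\CS(\Gamma,M)\le\E\Delta\le93\,\E\,\CS(\Gamma,M).
\]
Furthermore, with probability at least $1-\zeta$,
\[
\Delta\ge\tfrac1{400}\,\CS(\Gamma,M)-4M\sqrt{\frac{\log(2/\zeta)}m}.
\]
\end{thm}

The distribution $\mu$ is obtained by moving each signal along $\mathcal U$ by
at most $2M$, so its signals lie in a correspondingly enlarged set. If
$\mathcal U\subset\ker A$, then $\sigma_0=0$, and neither the measurements nor
the noise change. In that case, a bound that uses only $\Gamma_f$, $M_f$ and the
measurements can improve on Theorem~\ref{thm:main} only in its constants, even
if it is given the measurement distribution. The condition on $r$ is mild. For
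$m=500$, as in the experiments of \cite{ALR}, it asks for $r\ge52$, and the null
spaces of the Gaussian operators used there have dimension at least $144$.

When $\cX$ is a ball, the worst case over distributions has a closed form. Let
$\sigma_1\ge\dots\ge\sigma_q\ge0$ be the square roots of the eigenvalues of
$AA^T$.

\begin{thm}[Singular value formula]\label{thm:spectrum}
Let $q\ge3$, let $\cX$ be the centred ball of radius $R>0$, and let
$\cY=\{Ax+n:x\in\cX,\ \|n\|\le\eta\}$. Suppose that $L_1\ge1$ and
$L_2\sigma_3\ge1$. Let $\mathcal F$ consist of the networks with
$f(\cY)\subset\cX$, $\Lambda_{f\circ a}\le L_1$ and $\Lambda_f\le L_2$. Let
$a_1\ge\dots\ge a_q$ be the numbers
\[
\Big(\frac{R^2\sigma_j^2+\eta^2}{\sigma_j^2/L_1^2+1/L_2^2}\Big)^{1/2},
\qquad 1\le j\le q,
\]
arranged in decreasing order, and put
$\omega_m=\max_{1\le k\le q}(a_1\cdots a_k/m)^{1/k}$. There is a universal
constant $C$ such that, for every $m\ge1$,
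\[
\tfrac1{96}\min\{R,\omega_m\}\le
\sup_\mu\ \E\sup_{f\in\mathcal F}GE(f)\le C\min\{R,\omega_m\}.
\]
\end{thm}

The conditions on $L_1$ and $L_2$ say that the Jacobian constraints permit
inverting $A$ on its three leading singular directions.

\section{Model-Aware Jacobian Regularization}\label{sec:reg}

\textbf{A single penalty}: The regularizer of \cite{ALR} adds multiples of
$\|JA\|$ and $\|J\|$ to the training loss. Theorem~\ref{thm:main} points to the
single penalty $\|J[A,\lambda I]\|$, which is within a factor $2$ of
$\|JA\|+\lambda\|J\|$. Our results thus justify that regularizer also when $\cX$
is far too large to cover. The parameter $\lambda$ may be selected from a fixed
list of $k$ values after training, at the cost of replacing $\zeta$ by
$\zeta/k$. As in \cite{ALR}, the guarantee concerns the supremum of the Jacobian
norm over $\conv\cY$, which a maximum over a minibatch only estimates from
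below.

\textbf{Computation of the bound}: For symmetric $X$, the inequality
$X^2\preceq G$ implies $X\preceq G^{1/2}$, because the square root is operator
monotone. Taking a Schur complement gives
\[
\CS(\Gamma,M)=\frac1m\max\left\{\tr X:\ X=X^T,\
\begin{pmatrix}G&X\\X&I\end{pmatrix}\succeq0,\ G\in\mathcal G(\Gamma,M)\right\}.
\]
Once the distances $\rho_\lambda(y_i,y_j)$ are known, the size of this
semidefinite program depends only on $m$. It resembles maximum variance
unfolding \cite{WS}, with the objective $\tr(G^{1/2})$ in place of $\tr G$.

\section{Examples}\label{sec:examples}

\subsection{Subsampled measurements}

Let $A$ have $q$ orthonormal rows, where $3\le q<p$, and take $\eta=0$ and
$R=L_1=L_2=1$. Then every $a_j$ equals $1/\sqrt2$. By
Theorem~\ref{thm:spectrum}, the worst-case error is of order $m^{-1/q}$, with
constants independent of $p$ and $q$. The earlier approaches behave as follows
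when $x$ is uniform on the unit ball.
\begin{itemize}
\item We have $\mathcal N_\cX(\delta/2)\ge2^p$ for $\delta\le1$. Also $M\ge1$,
since two opposite unit vectors in $\ker A$ have the same measurement. The right
side of \eqref{eq:old} is therefore at least $1$ whenever $m\le2^p$.
\item Consider a cell on which the loss of every network in $\mathcal F$ varies
by at most $1/2$. Constant networks show that its signals have diameter at most
$1/2$, so it has probability at most $2^{-p}$. For a fixed partition into such
cells and $m\le2^{p/2}$, the samples occupy $m$ different cells with probability
at least $1/2$. The occupied-cell bound \cite[Theorem 1]{KDLH} is then trivial.
\item Balls of radius $1/2$ around the training signals have total probability
at most $m2^{-p}$. The $1$-Wasserstein distance between $\mu$ and its empirical
measure is thus at least $1/4$ for $m\le2^{p-1}$.
\item No contraction inequality valid for all Lipschitz losses can replace
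Theorem~\ref{thm:contraction}. If $p\ge m$, the ball contains points
$c_\varepsilon$, $\varepsilon\in\{\pm1\}^m$, at mutual distance at least $1/2$.
The values $h_i(c_\varepsilon)=\varepsilon_i/4$ extend to $1$-Lipschitz
functions $h_i$. With these losses, constant networks already have Rademacher
average at least $1/4$.
\end{itemize}

\subsection{Noisy and ill-conditioned measurements}

In Theorem~\ref{thm:spectrum} we always have $a_j\ge\min\{L_1R,L_2\eta\}$. If
$L_2\eta\le R$, the worst-case error is therefore at least
$\eta L_2m^{-1/q}/96$. So the exponent $1/q$ on the noise term in
Corollary~\ref{cor:cover} cannot be increased.

For an ill-conditioned operator, take $\eta=0$, $\sigma_j=j^{-\beta}$ with
$\beta>0$, and $L_1\ge L_2\ge3^\beta$. Then $a_j$ is within a factor $\sqrt2$ of
$RL_2j^{-\beta}$, and $(a_1\cdots a_k)^{1/k}$ is of order $RL_2k^{-\beta}$. For
$3\le m\le\exp(q)$, the worst-case error is thus of order
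$R\min\{1,L_2(\log m)^{-\beta}\}$, with constants that depend only on $\beta$.

\section{Conclusion}\label{sec:conclusion}

Given a bound on the Jacobian and a bound on the loss, worst-case generalization
in an undersampled inverse problem is determined by the geometry of the
measurements. The signal space need not be covered.

Our results are sharp only up to constants, and the constants exceed those in
\eqref{eq:old}. Optimality refers to global Jacobian bounds and networks of
unrestricted size. Further information, such as the architecture or the local
quantities of \cite{HKKKR,TPV}, can give smaller bounds for particular networks.

\appendix
\section{Proofs}

We use the following standard results. The first three can be found in
\cite[Chapters 6 and 11]{BLM}.
\begin{enumerate}
\item[(F1)] \emph{Scalar contraction} (Ledoux--Talagrand). If
$\mathcal T\subset\R^m$ is bounded and $\Psi:\R\to\R$ is convex and
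nondecreasing, then
$\E\Psi(\sup_{t\in\mathcal T}\sum_i\varepsilon_i|t_i|)
\le\E\Psi(\sup_{t\in\mathcal T}\sum_i\varepsilon_it_i)$.
\item[(F2)] \emph{Symmetrization}. For a uniformly bounded class of functions
and either sign,
$\E\sup_h\pm(\E h-\frac1m\sum_ih(s_i))
\le2\,\E\sup_h\frac1m\sum_i\varepsilon_ih(s_i)$.
\item[(F3)] \emph{McDiarmid's inequality}. Suppose that a function of $m$
independent variables changes by at most $c/m$ when one variable is changed.
Then it exceeds its mean by more than $t\ge0$ with probability at most
$\exp(-2mt^2/c^2)$.
\item[(F4)] \emph{Kirszbraun's theorem} \cite{Kirszbraun}. A Lipschitz map from
a subset of a Euclidean space to a Euclidean space extends to the whole space
with the same Lipschitz constant.
\item[(F5)] \emph{Approximation} \cite[Theorem 4.1]{Pinkus}. Any $C^1$ map on
$\R^q$ can be approximated, together with its first derivatives and uniformly on
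any compact set, by $\tanh$ networks with one hidden layer.
\end{enumerate}
All loss classes below consist of continuous functions on a compact set. They
are separable in the uniform norm, so the suprema over them are measurable.

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
Write $y-y'=B_\lambda w$ with $w=(x-x',(n-n')/\lambda)$, where the second block
is zero if $\lambda=\eta=0$. The vector $B_\lambda^\dagger(y-y')$ is the
solution of this equation with least norm. This gives the bound on
$\rho_\lambda$. It also gives
\[
f(y)-f(y')=\int_0^1J\big(y'+t(y-y')\big)B_\lambda\,B_\lambda^\dagger(y-y')\,dt,
\]
and the Lipschitz bound follows. Finally, $JB_\lambda=[JA,\lambda J]$, and every
block matrix satisfies
$\max\{\|P\|,\|P'\|\}\le\|[P,P']\|\le(\|P\|^2+\|P'\|^2)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:contraction}]
We first show that all the matrices $V$ factor through one matrix that does not
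depend on the signs.

\begin{lem}\label{lem:factor}
For every $\kappa>\max_{G\in\mathcal G}\tr(G^{1/2})$ there is a positive
definite $Q$ such that $\tr Q\le\kappa$ and $\tr(Q^{-1}G)\le\kappa$ for all
$G\in\mathcal G$.
\end{lem}

\begin{proof}
For $\tau>0$, let $G_0$ maximize $\tr((G+\tau^2I)^{1/2})$ over $\mathcal G$, and
put $Q=(G_0+\tau^2I)^{1/2}$. Then $\tr Q\le\tr(G_0^{1/2})+m\tau\le\kappa$ if
$\tau$ is small. For $G\in\mathcal G$, the derivative of the objective at $G_0$
in the direction $G-G_0$ is $\frac12\tr(Q^{-1}(G-G_0))$. It is nonpositive
because $\mathcal G$ is convex. Since $G_0\preceq Q^2$, we obtain
$\tr(Q^{-1}G)\le\tr(Q^{-1}G_0)\le\tr Q$.
\end{proof}

Fix such $\kappa$ and $Q$, and fix $b>\|Z\|_F$. Let $\varphi_i$ be the $i$th
column of $Q^{1/2}$, and let $g$ be a standard Gaussian vector in $\R^p$. For a
feasible pair $(V,\alpha)$, define vectors in $\R^{m+1}$ by
\[
w(g)=\big(Q^{-1/2}V^Tg,\ \alpha\sqrt b\big),\qquad
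\psi_i(g)=\big(\varphi_i,\ \langle g,z_i\rangle/\sqrt b\big).
\]
Then $\langle w(g),\psi_i(g)\rangle=\langle g,v_i+\alpha z_i\rangle$, and
\begin{equation}\label{eq:moments}
\begin{aligned}
\E_g\|w(g)\|^2&=\tr(Q^{-1}V^TV)+\alpha^2b\le\kappa+b,\\
\E_g\sum_i\|\psi_i(g)\|^2&=\tr Q+\|Z\|_F^2/b\le\kappa+b .
\end{aligned}
\end{equation}
The nonnegative quantity
\[
F(g,\varepsilon)=\sup_{\|w\|\le1}\sum_i\varepsilon_i|\langle w,\psi_i(g)\rangle|
\]
does not depend on $(V,\alpha)$. The identity
$\|v\|=\sqrt{\pi/2}\,\E_g|\langle g,v\rangle|$, homogeneity in $w$ and the
Cauchy--Schwarz inequality give
\[
\sum_i\varepsilon_i\|v_i+\alpha z_i\|
\le\sqrt{\frac\pi2}\,\E_g\big[\|w(g)\|F(g,\varepsilon)\big]
\le\sqrt{\frac\pi2}\,\sqrt{\kappa+b}\,\big(\E_gF^2\big)^{1/2}.
\]
The right side therefore also bounds the supremum over $(V,\alpha)$. By (F1)
with $\Psi(t)=\max\{t,0\}^2$, for each $g$,
\[
\E_\varepsilon F^2\le\E_\varepsilon\Big\|\sum_i\varepsilon_i\psi_i(g)\Big\|^2
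=\sum_i\|\psi_i(g)\|^2 .
\]
By Jensen's inequality and \eqref{eq:moments}, the expected supremum is at most
$\sqrt{\pi/2}\,(\kappa+b)$. Let $\kappa$ and $b$ decrease to their lower limits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $t\ge0$, consider the class of normalized losses
\[
\mathcal L_t=\{\,l(f,\cdot)/M:\ M>0,\ M_f\le M,\ \Gamma_f\le tM\,\}
\]
on $\operatorname{supp}\mu$. These classes are nonempty, they increase with $t$,
and their members take values in $[0,1]$. Put
\[
\mathcal R_t=\frac1m\,\E_\varepsilon\sup_{h\in\mathcal L_t}
\sum_i\varepsilon_ih(s_i)\in[0,1].
\]

\begin{lem}\label{lem:rad}
For every sample in $\operatorname{supp}\mu$, we have
$\mathcal R_t\le\sqrt{\pi/2}\,\big(2\CS(t,1)+m^{-1/2}\big)$.
\end{lem}

\begin{proof}
There are finitely many sign vectors, so it suffices to treat a finite family of
pairs $(f,M)$. Let $(f_0,M_0)$ be a member with the smallest $M$. For any member
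$(f,M)$,
\[
\frac{f(y_i)-x_i}M=v_i+\alpha z_i,\quad\text{where}\quad
v_i=\frac{f(y_i)-f_0(y_i)}M,\quad z_i=\frac{f_0(y_i)-x_i}{M_0},\quad
\alpha=\frac{M_0}M\le1 .
\]
The $z_i$ do not depend on $(f,M)$, and $\|Z\|_F\le\sqrt m$. We have
$\|v_i\|\le(M+M_0)/M\le2$, and Theorem~\ref{thm:lip} gives
$\|v_i-v_j\|\le2t\rho_\lambda(y_i,y_j)$. Apply Theorem~\ref{thm:contraction}
with $\mathcal G=\mathcal G(2t,2)$, and use \eqref{eq:basic}.
\end{proof}

It remains to obtain a deviation bound that is uniform in $t$. We do this by
peeling according to the size of $\E\mathcal R_t$. Let
\[
\Phi_t^\pm=\sup_{h\in\mathcal L_t}\pm\Big(\E h-\frac1m\sum_ih(s_i)\Big),\qquad
I_k=\{t\ge0:\ k-1\le\sqrt m\,\E\mathcal R_t<k\}\quad(k=1,2,\dots).
\]
The sets $I_k$ are deterministic and cover $[0,\infty)$. For nonempty $I_k$, put
\[
W_k^\pm=\sup_{t\in I_k}\Phi_t^\pm-3\inf_{t\in I_k}\mathcal R_t .
\]
Both $\Phi_t^\pm$ and $\mathcal R_t$ are nondecreasing in $t$, so the supremum
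and the infimum are limits along deterministic sequences in $I_k$. Bounded
convergence and (F2) give
\[
\E W_k^\pm\le\frac{2k-3(k-1)}{\sqrt m}=\frac{3-k}{\sqrt m}.
\]
Changing one sample changes $W_k^\pm$ by at most $4/m$. By (F3), for $u\ge0$,
\[
\Pr\Big(W_k^\pm>\frac{3+u}{\sqrt m}\Big)\le\exp\Big(-\frac{(k+u)^2}8\Big)
\le\exp(-k^2/8)\exp(-u^2/8).
\]
We have $2\sum_{k\ge1}\exp(-k^2/8)\le2\sqrt{2\pi}<6$. Hence, with probability at
least $1-6\exp(-u^2/8)$, for all $t$ and both signs,
\[
\Phi_t^\pm\le3\mathcal R_t+\frac{3+u}{\sqrt m}\le8\,\CS(t,1)+\frac{7+u}{\sqrt m}.
\]
The last step uses Lemma~\ref{lem:rad} and $3\sqrt{\pi/2}<4$. Take $t=\Gamma/M$,
multiply by $M$, and set $u=\sqrt{8\log(6/\zeta)}$. This proves \eqref{eq:main}.

Since $\int_0^\infty6\exp(-u^2/8)\,du<16$, integrating the tail bounds the
expected supremum by $8\,\E\,\CS(\Gamma,M)+23M/\sqrt m$. By \eqref{eq:basic},
this is at most $31\,\E\,\CS(\Gamma,M)$.
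\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cover}]
We begin with a form of Dudley's chaining argument \cite{Dudley} for the nuclear
norm.

\begin{lem}\label{lem:chain}
With the convention $N_\cS(t/0)=1$,
\[
\CS(\Gamma,M)\le9\int_0^M\sqrt{N_\cS(t/\Gamma)/m}\;dt .
\]
\end{lem}

\begin{proof}
Let $V$ be admissible. For $j\ge0$, put $t_j=2^{-j}M$ and
$N_j=N_\cS(t_j/\Gamma)$. Choose a division into $N_j$ groups as in the
definition of $N_\cS$, and one representative in each group. Form $V_j$ by
replacing each column of $V$ by the column of its representative. The columns of
$V-V_j$ have norm at most $t_j$, so $V_j\to V$.

Set $V_{-1}=0$. For every $j\ge0$, the matrix $V_j-V_{j-1}$ has rank at most
$2N_j$, and its columns have norm at most $3t_j$. The nuclear norm is at most
the square root of the rank times the Frobenius norm. Therefore
\[
\frac{\|V\|_*}m\le3\sqrt2\sum_{j\ge0}t_j\sqrt{N_j/m}
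\le6\sqrt2\sum_{j\ge0}\int_{t_{j+1}}^{t_j}\sqrt{N_\cS(t/\Gamma)/m}\;dt,
\]
and $6\sqrt2<9$.
\end{proof}

If two training signals lie in one ball of radius $\delta/2$, then
$\rho_\lambda(y_i,y_j)\le\sqrt2\delta$ by Theorem~\ref{thm:lip}. This proves the
bound on $K$.

Put $b=\sqrt2\delta\Gamma_f$. Theorem~\ref{thm:lip} gives
$b\le\sqrt2(\Lambda_{f\circ a}\delta+2\eta\Lambda_f)$. For $t\ge b$ we have
$N_\cS(t/\Gamma_f)\le K$. Under the distance $\Gamma_f\rho_\lambda$, each of the
$K$ groups lies in a Euclidean ball of radius $b$ and dimension at most $q$. For
$t<b$, a volume comparison covers such a ball by at most
$(1+4b/t)^q\le(5b/t)^{\bar q}$ balls of radius $t/2$. Put
$t_*=5b(K/m)^{1/\bar q}$. Since $N_\cS\le m$ and $\bar q\ge3$, for all $t>0$,
\[
\sqrt{N_\cS(t/\Gamma_f)/m}\le\sqrt{K/m}+\min\{1,(t_*/t)^{3/2}\}.
\]
The last term has integral $3t_*$ over $(0,\infty)$. Lemma~\ref{lem:chain} gives
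\[
\CS(\Gamma_f,M)\le9M\sqrt{K/m}+135\,b\,(K/m)^{1/\bar q}.
\]
Substitute this into \eqref{eq:main}, let $M$ decrease to $M_f$, and use
$K\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The next lemma allows us to work with Lipschitz maps in place of networks.

\begin{lem}\label{lem:approx}
Let $f_0$ be a network, and let $h:\R^q\to\R^p$ be $L$-Lipschitz with respect to
$\rho_\lambda$. For every $\tau>0$ there is a $\tanh$ network $f$ with one
hidden layer such that $\|f-f_0-h\|\le\tau$ on $\cY$ and
$\Gamma_f\le\Gamma_{f_0}+L+\tau$.
\end{lem}

\begin{proof}
Mollifications of $h$ converge to $h$ uniformly. They remain $L$-Lipschitz,
because $\rho_\lambda$ is translation invariant. Their Jacobians $\tilde J$ thus
satisfy
$\|\tilde JB_\lambda w\|\le L\|B_\lambda^\dagger B_\lambda w\|\le L\|w\|$. Apply
(F5) on the compact set $\conv\cY$ to the sum of $f_0$ and a sufficiently
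accurate mollification.
\end{proof}

\emph{Step 1: the distribution.} Draw $(x_0,y)\sim\mu_0$. Independently, draw
$u$ uniformly from the unit sphere of $\mathcal U$. Let $z$ be the orthogonal
projection of $x_0-f_0(y)$ onto $\mathcal U^\perp$, so that $\|z\|\le M$. Put
\[
x=f_0(y)+z+Mu,
\]
and let $\mu$ be the law of $(x,y)$. Then $x-x_0\in\mathcal U$ and
$\|x-x_0\|\le2M$, so $\|y-Ax\|\le\eta+2\sigma_0M$. The proof of
Theorem~\ref{thm:main} uses the model only through the Lipschitz inequality
between measurements, so it applies to $\mu$. Together with \eqref{eq:basic}, it
gives $\E\Delta\le93\,\E\,\CS(\Gamma,M)$.

\emph{Step 2: a family with constant test error.} Let $\Theta$ be the set of
maps from $\R^q$ to the unit sphere of $\mathcal U$ that are
$\Gamma/(3M)$-Lipschitz with respect to $\rho_\lambda$. For $\theta\in\Theta$,
the loss of $f_0+M\theta$ at $(x,y)$ is $\ell(z,\langle u,\theta(y)\rangle)$,
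where
\[
\ell(z,\gamma)=\big(\|z\|^2+2M^2(1-\gamma)\big)^{1/2}\in[0,\sqrt5M],
\qquad\gamma\in[-1,1].
\]
Fix a unit vector $e\in\mathcal U$, and put
$\phi(z)=\E_u\ell(z,\langle u,e\rangle)$ and $\bar\phi=\E\phi(z)$. By rotation
invariance, $\lexp(f_0+M\theta)=\bar\phi$ for every $\theta\in\Theta$. Since
$4\Gamma/3<3\Gamma$ and $\sqrt5M<3M$, Lemma~\ref{lem:approx} gives
\[
\Delta\ge\Delta_0:=\bar\phi-\inf_{\theta\in\Theta}
\frac1m\sum_i\ell\big(z_i,\langle u_i,\theta(y_i)\rangle\big).
\]
In Steps 3 and 4 we condition on $(y_i,z_i)_{i\le m}$, so that only
$U=[u_1,\dots,u_m]$ is random. We write $\CS$ for $\CS(\Gamma,M)$.

\emph{Step 3: a map adapted to the training set.} Let $G$ maximize
$\tr(G^{1/2})$ over $\mathcal G(\Gamma/M,1)$, and put
$V=G^{1/2}=[v_1,\dots,v_m]$. Then $V$ is $(\Gamma/M,1)$-admissible,
$0\le V_{ii}\le1$, and
\begin{equation}\label{eq:trace}
\frac Mm\sum_iV_{ii}=\CS .
\end{equation}
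Define $b_i=e+Uv_i/8\in\mathcal U$.

For $\xi\in\mathcal U$, the odd moments of $\langle\xi,u\rangle$ vanish. Its
moment of order $2k$ is $\|\xi\|^{2k}(2k-1)!!/[r(r+2)\cdots(r+2k-2)]$. Hence
$\E\exp\langle\xi,u\rangle\le\exp(\|\xi\|^2/(2r))$. By independence, the same
bound holds with $Uv$ in place of $u$, for any unit vector $v\in\R^m$. Take
$\xi=\sqrt{r/2}\,g$, with $g$ standard Gaussian in $\mathcal U$, and average
over $g$. This gives $\E\exp(r\|Uv\|^2/4)\le2^{r/2}$, and so
\[
\Pr(\|Uv\|>2)\le2^{r/2}\exp(-r)\le\exp(-r/2).
\]
Let $\Omega$ be the event that $\|Uv\|\le2\|v\|$ for all the vectors $v=v_i$ and
$v=v_i-v_j$ with $i<j$. There are at most $m^2$ of them, so
\begin{equation}\label{eq:JL}
\Pr(\Omega^c)\le m^2\exp(-r/2)\le\exp(-10)/\sqrt m .
\end{equation}

On $\Omega$ we have $\|b_i-e\|\le1/4$ and
$\|b_i-b_j\|\le\frac\Gamma{4M}\rho_\lambda(y_i,y_j)$. Extend the map
$B_\lambda^\dagger y_i\mapsto b_i\in\mathcal U$ by (F4). Compose the extension
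with the metric projection onto the ball of radius $1/4$ about $e$ in
$\mathcal U$, and then with $b\mapsto b/\|b\|$. The last map is $4/3$-Lipschitz
on that ball. Thus, on $\Omega$, some $\theta\in\Theta$ satisfies
$\theta(y_i)=b_i/\|b_i\|$ for all $i$.

\emph{Step 4: the training error of this map.} Fix $i$, and write
\[
b_i=b_i^0+t_iu_i,\qquad t_i=\frac{V_{ii}}8,\qquad
b_i^0=e+\frac18\sum_{j\ne i}V_{ji}u_j .
\]
The vector $b_i^0$ is independent of $u_i$. It either equals $e$ or has a law
without atoms, so it is almost surely nonzero. Its component $b_i^\perp$
orthogonal to $u_i$ is then almost surely nonzero as well. Define
\[
\gamma_i(t)=\frac{\langle u_i,b_i^0+tu_i\rangle}{\|b_i^0+tu_i\|},
\qquad\text{so that}\qquad
\gamma_i'(t)=\frac{\|b_i^\perp\|^2}{\|b_i^0+tu_i\|^3}\ge0 .
\]
Independence and rotation invariance give
$\E_U\ell(z_i,\gamma_i(0))=\phi(z_i)$.

We have $\E_U\|b_i^0-e\|^2\le1/64$ and $\E_U\langle e,u_i\rangle^2=1/r\le1/20$.
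By Markov's inequality, the two conditions $\|b_i^0-e\|\le1/4$ and
$|\langle e,u_i\rangle|\le3/5$ each fail with probability at most $1/4$. When
both hold, $\|b_i^\perp\|\ge4/5-1/4=11/20$ and $\|b_i^0+tu_i\|\le11/8$ for
$0\le t\le t_i$. Then $\gamma_i'\ge1/9$ on this interval. Since $\gamma_i$ is
nondecreasing in every case,
\[
\E_U\big[\gamma_i(t_i)-\gamma_i(0)\big]\ge\frac12\cdot\frac19\cdot\frac{V_{ii}}8
=\frac{V_{ii}}{144}.
\]
For $\gamma<\gamma'$,
\[
\ell(z,\gamma)-\ell(z,\gamma')
=\frac{2M^2(\gamma'-\gamma)}{\ell(z,\gamma)+\ell(z,\gamma')}
\ge\frac M{\sqrt5}(\gamma'-\gamma).
\]
As $144\sqrt5<322$, we conclude that
\begin{equation}\label{eq:gain}
\E_U\,\ell\big(z_i,\gamma_i(t_i)\big)\le\phi(z_i)-\frac{MV_{ii}}{322}.
\end{equation}

\emph{Step 5: conclusion.} By Step 3 and the range of $\ell$, almost surely
\[
\Delta_0\ge\bar\phi-\frac1m\sum_i\ell\big(z_i,\gamma_i(t_i)\big)
-\sqrt5M\,\mathbf 1_{\Omega^c}.
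\]
Combine \eqref{eq:trace}, \eqref{eq:JL} and \eqref{eq:gain} with
$M/\sqrt m\le\CS$. Since $1/322-\sqrt5\exp(-10)>1/400$, we get
\[
\E_U\Delta_0\ge\frac{\CS}{400}+\Big(\bar\phi-\frac1m\sum_i\phi(z_i)\Big).
\]
The term in parentheses has mean zero, which proves the lower bound on
$\E\Delta$.

Finally, apply (F3) with $c=\sqrt5M$ twice: to $-\Delta_0$ as a function of
$u_1,\dots,u_m$, and to $\frac1m\sum_i\phi(z_i)$. Each application fails with
probability at most $\zeta/2$ at the deviation
$\sqrt5M\sqrt{\log(2/\zeta)/(2m)}$. The two deviations sum to less than
$4M\sqrt{\log(2/\zeta)/m}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}]
Take $\lambda=L_1/L_2$, and put
\[
T=L_1(AA^T+\lambda^2I)^{-1/2},\qquad H=T\,[RA,\ \eta I].
\]
Then $\|T(y-y')\|=L_1\rho_\lambda(y,y')$, and the eigenvalues of $HH^T$ are
$a_1^2,\dots,a_q^2$. The image $\mathcal E$ of the unit ball under $H$ is an
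ellipsoid with semi-axes $a_j$, and $T\cY\subset\sqrt2\,\mathcal E$. For $j\le3$
the assumptions give $\sigma_j^2/L_1^2+1/L_2^2\le2\sigma_j^2$. Hence
$a_3\ge R/\sqrt2$.

\emph{Upper bound.} Every $f\in\mathcal F$ has
$\Gamma_f\le\Gamma:=\sqrt2L_1$ and $M_f\le2R$. We cover $\mathcal E$ by the
standard volume argument for diagonal operators \cite{GKS}. For $\tau>0$, let
$\Pi(\tau)=\prod_j\max\{1,a_j/\tau\}$. Let $\mathcal E'$ be the section of
$\mathcal E$ spanned by the axes with $a_j>2\tau$. Every point of $\mathcal E$ is
within $2\tau$ of $\mathcal E'$.

Choose a maximal $4\tau$-separated subset of $\mathcal E'$. In the span of
$\mathcal E'$, the open balls of radius $2\tau$ about its points are disjoint
and lie in $2\mathcal E'$. The subset therefore has at most
$\prod_{a_j>2\tau}(a_j/\tau)\le\Pi(\tau)$ points. So $\mathcal E$ is covered by
at most $\Pi(\tau)$ balls of radius $6\tau$.

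The points $\sqrt2Ty_i$ lie in $2\mathcal E$, and their distances are
$\Gamma\rho_\lambda(y_i,y_j)$. It follows that
$N_\cS(24\tau/\Gamma)\le\Pi(\tau)$. Lemma~\ref{lem:chain} gives
\[
\CS(\Gamma,2R)\le216\int_0^{R/12}\min\big\{1,\sqrt{\Pi(\tau)/m}\big\}\,d\tau .
\]
By the definition of $\omega_m$,
\[
\Pi(\omega_m)=\max_{0\le k\le q}\frac{a_1\cdots a_k}{\omega_m^k}\le m .
\]
Since $a_3\ge R/12$, for $\omega_m\le\tau\le R/12$ we have
$\Pi(\tau)\le(\omega_m/\tau)^3\,\Pi(\omega_m)\le m(\omega_m/\tau)^3$. The
integral is thus at most $3\omega_m$. With \eqref{eq:basic}, we obtain
$\CS(\Gamma,2R)\le\min\{2R,648\,\omega_m\}$ for every sample.
Theorem~\ref{thm:main} now gives the upper bound.

\emph{Lower bound.} We use the distance to the sample as a test function, as in
classical lower bounds for empirical measures \cite{Dudley}. Let $k$ attain the
maximum that defines $\omega_m$, so that $a_1\cdots a_k=m\omega_m^k>0$. Draw
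$\xi=(\xi',\xi'')\in\R^p\times\R^q$ uniformly from the ball of radius $1/4$ in
the span of the $k$ leading right singular vectors of $H$. Put $x=R\xi'$ and
$n=\eta\xi''$. This defines a distribution on $\cD$ with $\|x\|\le R/4$.

The vector $Ty=H\xi$ is uniform on a $k$-dimensional ellipsoid with semi-axes
$a_1/4,\dots,a_k/4$. It falls in any given ball of radius $\omega_m/8$ with
probability at most $2^{-k}/m\le1/(2m)$. Hence, for every sample, the function
$d(y)=\min_i\|T(y-y_i)\|$ is at least $\omega_m/8$ with $\mu$-probability at
least $1/2$.

Fix a unit vector $e\in\R^p$, and define
\[
h_0(y)=\frac R2\,e,\qquad
h_\cS(y)=\Big(\frac R2+\min\Big\{\frac R4,\frac{d(y)}2\Big\}\Big)e .
\]
The two maps agree on the training measurements. For $t\ge R/2$ and
$\|x\|\le R/4$, the derivative of $t\mapsto\|te-x\|$ is at least
$(t-R/4)/(t+R/4)\ge1/3$. Consequently
\[
\lexp(h_\cS)-\lemp(h_\cS)\ge\lexp(h_0)-\lemp(h_0)
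+\frac16\min\Big\{\frac R4,\frac{\omega_m}{16}\Big\}.
\]
The map $h_0$ does not depend on the sample, so the right side has expectation
at least $\min\{R,\omega_m\}/96$.

The map $h_\cS$ is $L_1/2$-Lipschitz with respect to $\rho_\lambda$, and its
values have norm at most $3R/4$. By Lemma~\ref{lem:approx} with $f_0=0$, it is a
uniform limit on $\cY$ of $\tanh$ networks with $\Gamma_f\le L_1$ and
$f(\cY)\subset\cX$. By Theorem~\ref{thm:lip}, these networks have
$\Lambda_{f\circ a}\le L_1$ and $\Lambda_f\le L_1/\lambda=L_2$, so they belong
to $\mathcal F$. Therefore
$\sup_{f\in\mathcal F}GE(f)\ge\lexp(h_\cS)-\lemp(h_\cS)$, and taking
expectations completes the proof.
\end{proof}

\end{document}
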